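# Convergence and Sharp Rates of Multiplier Methods for Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the safeguarded augmented Lagrangian method for the optimal control of strongly monotone linear complementarity problems in Hilbert spaces. The complementarity product is augmented, and the sign conditions stay in the subproblems. For a smooth convex objective with a Tikhonov term and a compact control operator, approximately stationary iterates are relatively compact, without any constraint qualification. Their limit points are feasible, and C-stationary in the case of the obstacle problem.

The main results concern the obstacle problem without control constraints. They need a sign condition on the control, which is automatic if the objective is nonincreasing in the state, but no assumption on the free boundary. At second-order stationary points of the subproblems, the residual is $O(\rho^{-3/4})$ in the penalty parameter $\rho$. For bounded data, the limit points are then M-stationary. For bounded data and nonincreasing objectives, locally optimal controls belong to $W^{1,4}_{\rm loc}$.

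Without the sign condition, we obtain the same rate for localized minimizers of the subproblems, under quadratic growth and with a regular free boundary. The exponent $3/4$ is sharp.

**Keywords.** Augmented Lagrangian method, obstacle problem, complementarity constraints, M-stationarity, rate of convergence, regularity of optimal controls.

**AMS subject classifications.** 49J40, 49K21, 49M37, 90C33.

## 1 Introduction

This paper is concerned with the augmented Lagrangian method (ALM) for the problem

$$
\begin{aligned}
&\text{minimize} && J(y,u):=j(y)+\tfrac{\alpha}{2}\|u\|_U^2\\
&\text{subject to} && u\in U_{\rm ad},\quad y\in K,\quad \xi:=Ay-Bu+g\in K^+,\quad \langle\xi,y\rangle=0.
\end{aligned}\tag{P}
$$

Here $K$ is a closed convex cone in a Hilbert space $V$, $K^+$ is its dual cone, and $A$ is coercive. The principal example is the optimal control of the obstacle problem.

Börgens, Kanzow and Steck [8] developed a theory of the safeguarded ALM in Banach spaces. Their theorem on stationary limit points requires a completely continuous constraint map and the Robinson constraint qualification. Both fail for obstacle control. Their local theorem needs no constraint qualification, but it starts from a KKT point that satisfies a second-order sufficient condition. In [8, §8.3] they report that the method nevertheless performs well on an obstacle control problem. They leave open why it converges, whether a KKT point exists, and whether an extended quadratic growth condition holds. We address all three questions.

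**Global convergence.** For every cone $K$ and arbitrary convex control constraints, approximately stationary iterates are relatively compact, and their residual is $O(\rho^{-2/3})$ (Theorem 4.3). For the obstacle problem, every limit point is C-stationary (Theorem 4.4). No constraint qualification or boundedness hypothesis is needed.

**A reflection principle.** Consider the obstacle problem without control constraints, under a sign condition that holds whenever $j$ is nonincreasing. A step of size $1/\lambda$ along the rotated gradient $(J_u,-J_y)$ then takes a stationary point of the subproblem with multiplier $\lambda$ to an *exactly feasible* point (Theorem 5.2). Three results follow, none of which assumes anything about the free boundary.

- At second-order stationary points, the residual is $O(\rho^{-3/4})$ (Theorem 5.5).
- For bounded data, the controls at these points converge strongly in $H_0^1$ along subsequences, and the limits are M-stationary (Theorem 5.5).
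- For bounded data and nonincreasing $j$, locally optimal controls lie in $W^{1,4}_{\rm loc}$. They are therefore locally Hölder continuous in dimensions up to three (Corollary 5.6).

**Multipliers and sharp rates.** For bounded data, no control constraints and $\nabla j<0$, a KKT multiplier can exist only if the state touches the obstacle everywhere or nowhere (Proposition 5.7). Its role is taken over by a growth estimate with exponent $2/3$ in the residual. We prove this estimate for nonincreasing $j$ without control constraints, and for general $j$ under quadratic growth and a regular free boundary. Theorem 6.7 derives the resulting rates and gives conditions under which they are attained.

In finite dimensions, and under MPCC-LICQ, limit points of the ALM are C-stationary [18]. Second-order points of penalty and augmented Lagrangian subproblems lead to M-stationarity [3, 17]; see [7] for recent developments.

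In function space, Bergounioux and Mignot [6] showed by examples that multipliers can fail to exist. The augmented Lagrangian, relaxation and penalty schemes of [5, 15, 16] regularize $\xi$ or bound it in $L^2$. Smoothing the variational inequality leads to C-stationarity [2, 23]. M-stationarity is harder, because weak limits of adjoint states can exhibit homogenization [14]. It is obtained in [24] under an additional assumption on convergence in capacity. In our setting, the second-order condition rules out this loss of compactness. The sufficient optimality conditions of [1, 11, 19] involve one-sided bounds on the adjoint state of the kind that a KKT multiplier provides. Without control constraints, the classical regularity of optimal controls is $H_0^1$ [21].

We are not aware of an earlier version of the reflection principle, the $W^{1,4}$ estimate or the sharp exponents.

### Discussion of the Problem Setting

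We put $X:=V\times U$, write $x=(y,u)$, and define

$$
C:=\{x\in X:\ u\in U_{\rm ad},\ y\in K,\ \xi\in K^+\},\qquad G(x):=\langle\xi,y\rangle .
$$

The set $C$ is closed and convex, and $G\ge0$ on $C$. Thus (P) is the problem of minimizing $J$ on $C$ subject to $G(x)=0$, which fits the framework of [8]. The experiment in [8] augments the entire complementarity system, whereas we keep the sign conditions in $C$.

An obstacle $\psi\in H_0^1(\Omega)$ and a load $f$ are included by replacing the state with $y-\psi$ and setting $g=-f-\Delta\psi$. The requirement $\psi\in H_0^1(\Omega)$ makes the complementarity product a well-defined duality pairing.

Sections 2 and 3 contain the assumptions and the algorithm. Sections 4 and 5 treat first- and second-order stationary iterates. Section 6 proves the growth estimates and rates, Section 7 gives examples, and Section 8 concludes.

### Notation

Duality pairings are written $\langle\cdot,\cdot\rangle$, and $\mathcal N$ denotes a normal cone. We use $(\cdot,\cdot)$ and $\|\cdot\|$ in $U$ and in the space $H$ introduced below. The contact force $\xi=Ay-Bu+g$ carries the same indices as $x$. We write $v_\pm=\max(\pm v,0)$ for positive and negative parts. The letter $c$ denotes positive constants that may change from line to line, and $a\asymp b$ means $c^{-1}b\le a\le cb$.

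## 2 Preliminaries

**Assumption 2.1** (Standing assumptions)**.**

(i) $V,H,U$ are real Hilbert spaces, and $V$ is continuously embedded in $H$.

(ii) $K\subseteq V$ is a closed convex cone, and $U_{\rm ad}\subseteq U$ is nonempty, closed and convex.

(iii) $A\in L(V,V^*)$ satisfies $\langle Av,v\rangle\ge\|v\|_V^2$, the operator $B\in L(U,V^*)$ is compact, and $g\in V^*$.

(iv) $\alpha>0$, and $j:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, where $L>0$.

We write $\varphi(y):=-\nabla j(y)$. For every $u\in U$, the complementarity system in (P) has a unique solution $y=S(u)$, and $S:U\to V$ is Lipschitz continuous [22].

**Lemma 2.2.** *Every $x\in C$ satisfies $\|y-S(u)\|_V^2\le G(x)$.*

*Proof.* Let $\tilde y=S(u)$, with contact force $\tilde\xi$. Then

$$\|y-\tilde y\|_V^2\le\langle\xi-\tilde\xi,y-\tilde y\rangle=G(x)-\langle\xi,\tilde y\rangle-\langle\tilde\xi,y\rangle\le G(x).\qquad\square$$

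In the *obstacle setting*, $\Omega\subseteq\mathbb R^n$ is a bounded Lipschitz domain of any dimension, and

$$V=H_0^1(\Omega),\quad \|v\|_V=\|\nabla v\|,\quad H=U=L^2(\Omega),\quad A=-\Delta,\quad K=\{v\ge0\}.$$

The operator $B$ is the embedding. We call $j$ *antitone* if $\varphi(y)\ge0$ for all $y\in K$. Examples are linear rewards and the one-sided tracking term $\frac12\|(y_d-y)_+\|^2$. For the usual tracking term $\frac12\|y-y_d\|^2$, we have $\varphi(y)=y_d-y$.

The following facts are classical; see [22].

**Lemma 2.3.** *In the obstacle setting:*

(a) *$S(u)$ is the smallest $y\in K$ with $Ay-u+g\ge0$. Hence $S$ is order preserving and pointwise convex.*

(b) *If $g\in L^2(\Omega)$, the contact force of $S(u)$ satisfies the Lewy–Stampacchia inequality $0\le\xi\le(g-u)_+$.*

(c) *The lattice operations on $V$ are continuous and weakly sequentially continuous.*

**Definition 2.4** (Stationarity)**.** A feasible point $\bar x$ is a *KKT point* if $-J'(\bar x)-\lambda G'(\bar x)\in\mathcal N_C(\bar x)$ for some $\lambda\in\mathbb R$. In the obstacle setting, it is *C-stationary* if there are $p\in V$ and $\eta\in V^*$ such that

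$$A^*p=\varphi(\bar y)+\eta,\qquad B^*p-\alpha\bar u\in\mathcal N_{U_{\rm ad}}(\bar u),\tag{2.1}$$

$$\langle\bar\xi,|p|\rangle=0,\qquad \langle\eta,v\rangle=0\ \text{ for all } v\in V \text{ with } |v|\le\bar y,\tag{2.2}$$

$$\langle\eta,\zeta p\rangle\le0\ \text{ for all Lipschitz functions }\zeta\ge0.\tag{2.3}$$

It satisfies the *product condition* if, in addition,

$$\langle\eta,v\rangle=0\ \text{ for all } v\in V \text{ with } |v|\le\bar y+|p|.\tag{2.4}$$

By truncation, (2.4) says that $p$ solves the adjoint Dirichlet problem on the quasi-open set $\{\bar y+|p|>0\}$. It is the analogue of $p_i\eta_i=0$ for all $i$. It implies M-stationarity in the sense of [24], with the biactive set split into its parts where $p\ne0$ and where $p=0$.

Every feasible point minimizes $G$ on $C$. A KKT multiplier therefore remains one when it is increased.

## 3 The Multiplier-Penalty Method

The augmented Lagrangian of (P) is

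$$\mathcal L_\rho(x,w):=J(x)+wG(x)+\tfrac\rho2G(x)^2 .$$

The following is [8, Algorithm 3.3] with the safeguarding set $[0,w_{\max}]$ and without a stopping test.

**Algorithm 3.1.** Choose $\rho_0>0$, $w_{\max}\ge0$, $\gamma>1$ and $\tau\in(0,1)$, and set $k:=0$.

*Step 1.* Choose $w^k\in[0,w_{\max}]$ and compute an approximate solution $x^{k+1}\in C$ of $\min_{x\in C}\mathcal L_{\rho_k}(x,w^k)$.

*Step 2.* Set $\lambda^{k+1}:=w^k+\rho_kG(x^{k+1})$.

*Step 3.* If $k=0$ or $G(x^{k+1})\le\tau G(x^k)$, set $\rho_{k+1}:=\rho_k$. Otherwise set $\rho_{k+1}:=\gamma\rho_k$.

*Step 4.* Increase $k$ and return to Step 1.

**Lemma 3.2.** *The functions $\mathcal L_\rho(\cdot,w)$ with $\rho>0$, $w\ge0$, and $J+\lambda G$ with $\lambda>0$, attain their minima on $C$.*

*Proof.* Since $B$ is compact, $G$ is weakly sequentially lower semicontinuous. Because $G\ge0$ on $C$, so are both functions. Lemma 2.2 gives

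$$\|y\|_V\le c\big(1+\|u\|+G(x)^{1/2}\big)\quad\text{on } C.\tag{3.1}$$

As $j$ has an affine minorant, both functions are coercive on $C$. □

For $\lambda\ge0$ and $\varepsilon=(\varepsilon_y,\varepsilon_u)\in V^*\times U$, we call $x\in C$ *$(\lambda,\varepsilon)$-stationary* if

$$\varepsilon-J'(x)-\lambda G'(x)\in\mathcal N_C(x).$$

If $\varepsilon=0$, we call $x$ *$\lambda$-stationary*. The constraints defining $C$ need not satisfy a constraint qualification. Monotonicity nevertheless provides multipliers for them, in the spirit of the classical argument for positive semidefinite complementarity problems [12].

**Proposition 3.3** (Adjoint state)**.** *A point $x\in C$ is $(\lambda,\varepsilon)$-stationary if and only if there is $p\in V$ such that, with $\eta:=A^*p-\varphi(y)-\varepsilon_y$,*

$$
\begin{aligned}
&z:=\lambda y-p\in K, &&\langle\xi,z\rangle=0,\\
&\nu:=\lambda\xi+\eta\in K^+, &&\langle\nu,y\rangle=0,\\
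&B^*p+\varepsilon_u-\alpha u\in\mathcal N_{U_{\rm ad}}(u).
\end{aligned}\tag{3.2}
$$

*Proof.* Let $\ell:=J'(x)+\lambda G'(x)-\varepsilon$. If (3.2) holds, then for all $x'\in C$,

$$\ell(x'-x)=\langle\nu,y'\rangle+\langle\xi',z\rangle+(\alpha u-\varepsilon_u-B^*p,\,u'-u)\ge0 .$$

Conversely, let $x$ minimize $\ell$ on $C$. For $m\in\mathbb N$, let $x_m$ minimize

$$\ell(x'-x)+\tfrac12\|x'-x\|_X^2+\tfrac m2\big(\operatorname{dist}^2(y',K)+\operatorname{dist}^2(\xi',K^+)\big)$$

over $x'\in V\times U_{\rm ad}$. The minimal value is nonpositive. Hence $\{x_m\}$ is bounded, its weak limit points lie in $C$, and $\liminf\ell(x_m-x)\ge0$. It follows that $x_m\to x$ and that the penalty terms tend to zero.

Let $\nu_m\in K^+$ and $z_m\in K$ be the negative gradients of the two penalty terms with respect to $y'$ and $\xi'$. Then

$$\langle\nu_m,y_m\rangle=-m\operatorname{dist}^2(y_m,K)\to0,\qquad \langle\xi_m,z_m\rangle=-m\operatorname{dist}^2(\xi_m,K^+)\to0 .$$

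With $p_m:=\lambda y_m-z_m$, the optimality conditions read

$$A^*p_m=\varphi(y)+\varepsilon_y+\nu_m-\lambda\xi_m+o(1),\qquad B^*p_m+\varepsilon_u-\alpha u_m+o(1)\in\mathcal N_{U_{\rm ad}}(u_m).$$

Moreover,

$$\langle\nu_m-\lambda\xi_m,p_m\rangle=-\langle\nu_m,z_m\rangle-\lambda^2G(x_m)+o(1)\le o(1).$$

Testing the first condition with $p_m$ shows that $\{p_m\}$ is bounded. So are $\{z_m\}$ and $\{\nu_m\}$. Passing to weak limits along a subsequence gives (3.2). □

System (3.2) implies the identities

$$\langle\xi,p\rangle=\lambda G(x),\qquad\langle\eta,y\rangle=-\lambda G(x),\qquad\langle\eta,p\rangle=-\lambda^2G(x)-\langle\nu,z\rangle.\tag{3.3}$$

The last one gives $\|p\|_V^2+\lambda^2G(x)\le\langle\varphi(y)+\varepsilon_y,p\rangle$. Therefore

$$\|p\|_V\le\|\varphi(y)+\varepsilon_y\|_{V^*},\qquad \lambda^2G(x)\le\tfrac14\|\varphi(y)+\varepsilon_y\|_{V^*}^2.\tag{3.4}$$

## 4 Global Convergence

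**Assumption 4.1** (First-order iterates)**.** For all $k$, we have $\varepsilon^{k+1}-\mathcal L'_{\rho_k}(x^{k+1},w^k)\in\mathcal N_C(x^{k+1})$, where $\varepsilon^k\to0$.

Equivalently, $x^k$ is $(\lambda^k,\varepsilon^k)$-stationary for $k\ge1$. We denote the objects from Proposition 3.3 by $p^k,\eta^k,z^k,\nu^k$.

**Lemma 4.2.** *For every $c_0>0$ there is $R>0$ with the following property. If $x$ is $(\lambda,\varepsilon)$-stationary, $\|\varepsilon\|_{X^*}\le c_0$ and $2\lambda G(x)\ge G(x)-c_0$, then*

$$\|x\|_X+\|p\|_V+\lambda^2G(x)\le R.$$

*Proof.* We compute $\langle Ay,p\rangle$ once from $Ay=\xi+Bu-g$ and once from the definition of $\eta$. By (3.3),

$$\langle Bu,p\rangle-(\varphi(y),y)+2\lambda G(x)=\langle g,p\rangle+\langle\varepsilon_y,y\rangle .$$

For a fixed $u_0\in U_{\rm ad}$, the last line of (3.2) gives

$$\langle Bu,p\rangle\ge\langle Bu_0,p\rangle+(\alpha u-\varepsilon_u,u-u_0).$$

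The Baillon–Haddad theorem [4] yields $-(\varphi(y)-\varphi(0),y)\ge L^{-1}\|\varphi(y)-\varphi(0)\|^2$. Together with (3.1) and (3.4), we obtain

$$\alpha\|u\|^2+L^{-1}\|\varphi(y)-\varphi(0)\|^2+G(x)\le c\big(1+\|u\|+\|\varphi(y)\|+G(x)^{1/2}\big).$$

This bounds $u$, $\varphi(y)$ and $G(x)$. The remaining bounds follow from (3.1) and (3.4). □

**Theorem 4.3** (Global convergence)**.** *Let Assumption 4.1 hold.*

(a) *We have $G(x^k)\to0$ and $\lambda^kG(x^k)\to0$, and*

$$G(x^{k+1})\le c\rho_k^{-2/3},\qquad\lambda^{k+1}\le c\rho_k^{1/3}.$$

(b) *The sequence $\{x^k\}$ is relatively compact in $X$, and $\{p^k\}$ is bounded in $V$.*

(c) *If $x^k\to\bar x$ and $p^k\rightharpoonup p$ along a subsequence, then $\bar x$ is feasible and (2.1) holds, with $\langle\bar\xi,p\rangle=\langle\eta,\bar y\rangle=0$ and $\langle\eta,p\rangle\le0$. If $\{\lambda^k\}$ is bounded along the subsequence, then $\bar x$ is a KKT point.*

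*Proof.* Since $2\lambda^kG(x^k)\ge2\rho_0G(x^k)^2\ge G(x^k)-1/(8\rho_0)$, Lemma 4.2 applies. Hence

$$\rho_k^2G(x^{k+1})^3\le(\lambda^{k+1})^2G(x^{k+1})\le R,$$

which gives both rates. If $\rho_k\to\infty$, it also gives $G(x^k)\to0$. Otherwise this follows from Step 3. Finally, $\lambda^kG(x^k)\le(RG(x^k))^{1/2}\to0$.

Let $p^k\rightharpoonup p$ along a subsequence. Since $B^*$ is compact, the controls

$$u^k=P_{U_{\rm ad}}\big((B^*p^k+\varepsilon_u^k)/\alpha\big)$$

converge strongly to some $\bar u$. Lemma 2.2 gives $y^k\to S(\bar u)$. This proves (b).

We also have $\xi^k\to\bar\xi$ and $\eta^k\rightharpoonup\eta$. The relations in (c) follow from (3.2), (3.3) and the weak lower semicontinuity of $v\mapsto\langle Av,v\rangle$. The last assertion follows from the closedness of the graph of $\mathcal N_C$. □

**Theorem 4.4** (C-stationarity)**.** *In the obstacle setting and under Assumption 4.1, every limit point of $\{x^k\}$ is C-stationary.*

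*Proof.* Take a subsequence as in Theorem 4.3(c). Since $|p^k|\le\lambda^ky^k+z^k$, we have $\langle\xi^k,|p^k|\rangle\le\lambda^kG(x^k)\to0$. Hence $\langle\bar\xi,|p|\rangle=0$.

Let $|v|\le\bar y$ and put $v^k:=\max(-y^k,\min(v,y^k))$. Then $v^k\to v$ in $V$, and

$$|\langle\eta^k,v^k\rangle|\le\langle\nu^k+\lambda^k\xi^k,y^k\rangle=\lambda^kG(x^k)\to0 .$$

This proves (2.2).

Let $\zeta\ge0$ be Lipschitz. Then $\langle\nu^k,\zeta y^k\rangle=\langle\xi^k,\zeta z^k\rangle=0$, so

$$\langle\eta^k,\zeta p^k\rangle=-\langle\nu^k,\zeta z^k\rangle-(\lambda^k)^2\langle\xi^k,\zeta y^k\rangle\le0 .$$

The left-hand side equals

$$\int\zeta|\nabla p^k|^2+\int p^k\,\nabla\zeta\cdot\nabla p^k-\langle\varphi(y^k)+\varepsilon_y^k,\zeta p^k\rangle .$$

The first term is weakly lower semicontinuous, and the others converge. This proves (2.3). □

## 5 The Reflection Principle and Second-Order Points

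In this section we work in the obstacle setting with $U_{\rm ad}=L^2(\Omega)$. At a $\lambda$-stationary point we abbreviate $\varphi=\varphi(y)$. System (3.2) then gives

$$p=\alpha u\le\lambda y,\qquad -\Delta p=\varphi+\nu-\lambda\xi .$$

**Lemma 5.1.** *Every $\lambda$-stationary point satisfies $-A^{-1}\varphi_-\le p\le A^{-1}\varphi_+$. In particular, $u\ge0$ if $\varphi\ge0$, and $\|p\|_{L^\infty}\le c\|\varphi\|_{L^\infty}$.*

*Proof.* The function $v=(p-A^{-1}\varphi_+)_+$ satisfies $0\le v\le\lambda y$. Hence $\langle\nu,v\rangle=0$ and

$$\|v\|_V^2=\langle-\varphi_--\lambda\xi,v\rangle\le0.$$

The function $v=(-p-A^{-1}\varphi_-)_+$ satisfies $0\le v\le z$. Hence $\langle\xi,v\rangle=0$ and

$$\|v\|_V^2=\langle-\varphi_+-\nu,v\rangle\le0.\qquad\square$$

**Theorem 5.2** (Reflection principle)**.** *Let $\lambda>0$, and let $x$ be $\lambda$-stationary with $\alpha u\ge-\lambda y$. Put*

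$$d:=\frac1\lambda(p,\varphi)\in X,\qquad E(x):=\tfrac12\big(L\|p\|^2+\alpha\|\varphi\|^2\big).$$

*Then, for all $\theta\in[0,1]$,*

$$x+\theta d\in C,\qquad G(x+\theta d)=(1-\theta^2)G(x),\qquad J(x+\theta d)\le J(x)+\frac{\theta^2E(x)}{\lambda^2}.\tag{5.1}$$

*In particular, $x+d$ is feasible for (P). If $\varphi\ge0$, then $x-d$ is feasible as well, and*

$$y=\frac{S(u+\varphi/\lambda)+S(u-\varphi/\lambda)}2,\qquad \alpha u=\frac{S(u+\varphi/\lambda)-S(u-\varphi/\lambda)}{2/\lambda}.\tag{5.2}$$

*Proof.* The state of $x+\theta d$ is $y+\theta p/\lambda$, and its contact force is

$$\xi+\frac\theta\lambda(Ap-\varphi)=\xi+\frac\theta\lambda\eta=(1-\theta)\xi+\frac\theta\lambda\nu .$$

Both are nonnegative for $\theta\in[0,1]$. Since $|p|\le\lambda y$, we have $\langle\nu,p\rangle=0$. By (3.3), for every real $\theta$,

$$G(x+\theta d)=(1-\theta)\langle\xi,y+\theta p/\lambda\rangle=(1-\theta^2)G(x).$$

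Moreover, $\lambda J'(x)d=-(\varphi,p)+(\alpha u,\varphi)=0$. The Lipschitz continuity of $\nabla j$ now gives the bound on $J$.

Let $\varphi\ge0$, so that $p\ge0$. For $v\in K$ and $m\in\mathbb N$, write $v=\min(v,mp)+(v-mp)_+$. We have $\langle\eta,\min(v,mp)\rangle\le m\langle\nu,p\rangle=0$ and

$$\langle\eta,(v-mp)_+\rangle\le\int_{\{v>mp\}}\big(\nabla p\cdot\nabla v-m|\nabla p|^2\big)\le\frac{\|v\|_V^2}{4m}.$$

Thus $\eta\le0$. The point $x-d$ has state $z/\lambda\ge0$ and contact force $\xi-\eta/\lambda\ge0$, and $G(x-d)=0$. Hence $y\pm p/\lambda=S(u\pm\varphi/\lambda)$, which is (5.2). □

Formula (5.2) shows that the subproblem replaces the derivative of $S$ in the optimality system by a *central* difference quotient. For the tracking functional, one even has $J(x\pm d)=(1+\alpha/\lambda^2)J(x)$.

**Assumption 5.3** (Second-order iterates)**.**

(i) For all $k$ and all $e\in C-x^{k+1}$,

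$$\liminf_{\theta\downarrow0}\ \theta^{-2}\big[\mathcal L_{\rho_k}(x^{k+1}+\theta e,w^k)-\mathcal L_{\rho_k}(x^{k+1},w^k)\big]\ge0 .$$

(ii) There is $N\ge0$ such that $\alpha u^k\ge-Ny^k$ for all $k\ge1$.

Every local minimizer of the subproblem satisfies (i), and (i) implies Assumption 4.1 with $\varepsilon^k=0$. Condition (ii) restricts negative controls close to the obstacle. By Lemma 5.1, it holds with $N=0$ if $j$ is antitone. For the tracking functional, it holds if $y^k\le y_d$.

We will see that this assumption bounds $\lambda^3G$. The next estimate converts such a bound into regularity. That stability can yield higher integrability of a gradient is an idea from the theory of semilinear equations; see [9].

**Proposition 5.4.** *Let $g\in L^\infty(\Omega)$, $N\ge0$ and $\lambda\ge\max(1,N)$. Let $x$ be $\lambda$-stationary with $\|\varphi\|_{L^\infty}\le\Lambda$ and $q:=p+Ny\ge0$. Then, for every $\Omega'\Subset\Omega$,*

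$$\int_{\Omega'}\big(|\nabla p|^4+|\nabla q|^4+q|D^2q|^2\big)\le c\big(1+\lambda^3G(x)\big),$$

*where $c$ depends only on $\Omega,\Omega',\alpha,N,\Lambda$ and $\|g\|_{L^\infty}$.*

*Proof.* We first derive pointwise bounds. By Lemma 5.1, $|u|\le c$. By Theorem 5.2, $y+p/\lambda=S(u+\varphi/\lambda)$ with contact force $\nu/\lambda$. Lemma 2.3(b) therefore gives $0\le\nu\le c\lambda$. Next,

$$A(z/\lambda)-\big(u-(\varphi+\nu)/\lambda\big)+g=2\xi,\qquad z\ge0,\qquad\langle\xi,z\rangle=0 .$$

Thus $z/\lambda=S(u-(\varphi+\nu)/\lambda)$ with contact force $2\xi$, and Lemma 2.3(b) gives $0\le\xi\le c$.

Consequently $|\Delta y|\le c$. So $y$ is bounded in $V\cap L^\infty(\Omega)$ and in $C^1_{\rm loc}(\Omega)$, and it suffices to estimate $q$. We have $q\in W^{2,s}_{\rm loc}$ for all $s<\infty$. For a constant $M\ge1$,

$$0\le q\le M,\qquad\|q\|_V\le c,\qquad|\Delta q|\le c\lambda .$$

Since $q\le2\lambda y$, the function $\nu$ vanishes almost everywhere on $\{q>0\}$. Hence

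$$|\Delta q|\le c+\lambda\xi\ \text{ a.e. on }\{q>0\},\qquad \int\xi q=(\lambda+N)G(x)\le2\lambda G(x).\tag{5.3}$$

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega'$. Let $r_0:=\frac12\operatorname{dist}(\operatorname{supp}\chi,\partial\Omega)$. For $\omega\in\operatorname{supp}\chi$ and $r\le r_0$, split $q$ on $B_r(\omega)$ into a nonnegative harmonic function and a function with zero boundary values. The standard gradient estimates [13] give

$$|\nabla q(\omega)|\le c\big(q(\omega)/r+\lambda r\big).$$

If $q(\omega)>0$, we choose $r=r_0(q(\omega)/(M\lambda))^{1/2}$. If $q(\omega)=0$, then $\nabla q(\omega)=0$. In both cases $|\nabla q|^2\le c\lambda q$ on $\operatorname{supp}\chi$. With (5.3) and $\xi\le c$, this yields

$$\int q(\Delta q)^2+\int\chi^4|\nabla q|^2|\Delta q|\le c+c\lambda^2\int\xi q\le c\big(1+\lambda^3G(x)\big).\tag{5.4}$$

Now put $\zeta:=\chi^4$, $W:=q(2M-q)$ and $W':=2(M-q)$. Then $Mq\le W\le2Mq$. Multiply the identity

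$$|D^2q|^2-(\Delta q)^2=\operatorname{div}(D^2q\,\nabla q-\Delta q\,\nabla q)$$

by $\zeta W$ and integrate by parts. Eliminate the resulting term $\int\zeta W'\,\nabla q\cdot D^2q\,\nabla q$ by means of $\int\operatorname{div}(\zeta W'|\nabla q|^2\nabla q)=0$. Both steps are justified by smooth approximation in $W^{2,4}_{\rm loc}$. We obtain

$$
\begin{aligned}
\int\zeta\big(W|D^2q|^2+|\nabla q|^4\big)={}&\int\zeta W(\Delta q)^2+\frac32\int\zeta W'|\nabla q|^2\Delta q\\
&+\int\Big[\tfrac12W'|\nabla q|^2\nabla q+W(\Delta q\,\nabla q-D^2q\,\nabla q)\Big]\cdot\nabla\zeta .
\end{aligned}
$$

The first two terms on the right are controlled by (5.4). The third is at most

$$c\int\chi^3\big(|\nabla q|^3+W|D^2q||\nabla q|\big).$$

By Young's inequality, this is bounded by half of the left-hand side plus $c(1+\|q\|_V^2)$. □

**Theorem 5.5** (Second-order iterates)**.** *Let Assumption 5.3 hold.*

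(a) *The sequence $(\lambda^k)^3G(x^k)$ is bounded, and*

$$G(x^{k+1})\le c\rho_k^{-3/4},\qquad\lambda^{k+1}\le c\rho_k^{1/4}.$$

(b) *Suppose also that $g\in L^\infty(\Omega)$ and that $\{\varphi(y^k)\}$ is bounded in $L^\infty(\Omega)$. If $x^k\to\bar x$ along a subsequence, then $u^k\to\bar u$ strongly in $H_0^1(\Omega)$ along it. Moreover, $\bar x$ satisfies (2.1)–(2.4) and is therefore M-stationary.*

*Proof.* (a) Put $\lambda_0:=\max(1,N)$, and write $x=x^{k+1}$, $\lambda=\lambda^{k+1}$. If $\lambda<\lambda_0$, then $\lambda^3G(x)\le\lambda_0R$ by Lemma 4.2. Otherwise Theorem 5.2 applies, and (5.1) gives

$$\mathcal L_{\rho_k}(x+\theta d,w^k)-\mathcal L_{\rho_k}(x,w^k)\le\theta^2\Big(\frac{E(x)}{\lambda^2}-\lambda G(x)\Big)+\frac{\rho_k}2\theta^4G(x)^2 .$$

Assumption 5.3(i) implies $\lambda^3G(x)\le E(x)$, and $E(x^k)$ is bounded by Lemma 4.2. The rates follow from $\rho_k^3G(x)^4\le\lambda^3G(x)$.

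(b) Along the subsequence, $p^k=\alpha u^k\rightharpoonup p=\alpha\bar u$ in $V$. By the proof of Theorem 4.4, (2.1)–(2.3) hold. By (a) and $G(x^k)\to0$, we have $(\lambda^k)^2G(x^k)\to0$. Since $|p^k|\le\max(\lambda^k,N)y^k$, it follows that

$$\langle\nu^k+\lambda^k\xi^k,\ y^k+|p^k|\rangle\le\big(\lambda^k+(\lambda^k)^2\big)G(x^k)\to0.\tag{5.5}$$

We claim that $\langle\eta,p\rangle=0$. If $\lambda^k<\lambda_0$ infinitely often along the subsequence, then $|p|\le\lambda_0\bar y$, and the claim follows from (2.2).

Otherwise Proposition 5.4 applies to $q^k=p^k+Ny^k$, whose weak limit is $q=p+N\bar y$. For $\delta>0$, let $\Psi(s):=s^2/(s+\delta)$. For $s\ge0$,

$$0\le\Psi(s)\le s,\qquad\Psi'(s)^2\le2s/\delta,\qquad|\Psi''(s)|\le2/\delta.$$

Thus $\{\Psi(q^k)\}$ is bounded in $H^2_{\rm loc}$, and it converges to $\Psi(q)$ strongly in $H^1_{\rm loc}$. For every Lipschitz function $\zeta$ with compact support, (5.5) gives

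$$\langle\eta,\zeta\Psi(q)\rangle=\lim\langle\eta^k,\zeta\Psi(q^k)\rangle=0 .$$

Letting $\delta\downarrow0$, we get $\langle\eta,\zeta q\rangle=0$. By Hardy's inequality, there are such cutoff functions $\zeta_m$ with $\zeta_mq\to q$ in $V$. Hence $\langle\eta,q\rangle=0$. Since $\langle\eta,\bar y\rangle=0$, the claim follows.

Now (3.3) implies

$$\limsup\|p^k\|_V^2\le\lim(\varphi(y^k),p^k)=(\varphi(\bar y),p)=\|p\|_V^2,$$

so $p^k\to p$ strongly. Finally, let $|v|\le\bar y+|p|$, and let $v^k$ be the truncation of $v$ at $\pm(y^k+|p^k|)$. Then $v^k\to v$ in $V$, and $\langle\eta^k,v^k\rangle\to0$ by (5.5). This proves (2.4). □

The same estimates give information about the solutions of (P) themselves.

**Corollary 5.6** (Regularity of optimal controls)**.** *Every local minimizer $\bar x$ of (P) is C-stationary. If $g\in L^\infty(\Omega)$ and $0\le\varphi(\bar y)\in L^\infty(\Omega)$, then*

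$$0\le\bar u\in L^\infty(\Omega)\cap W^{1,4}_{\rm loc}(\Omega),\qquad\bar u^2\in H^2_{\rm loc}(\Omega).$$

*For the tracking functional, the condition on $\varphi(\bar y)$ holds if $\bar y\le y_d\in L^\infty(\Omega)$.*

*Proof.* Put $\bar\varphi:=\varphi(\bar y)$ and

$$\tilde J(y,u):=-(\bar\varphi,y)+\tfrac\alpha2\|u\|^2+\tfrac\delta2\|u-\bar u\|^2 .$$

Let $x$ be feasible and $h:=u-\bar u$. Since $S$ and $\nabla j$ are Lipschitz, $\tilde J(x)-\tilde J(\bar x)$ is bounded below by both

$$J(x)-J(\bar x)+(\tfrac\delta2-c)\|h\|^2\qquad\text{and}\qquad\tfrac\delta2\|h\|^2-c\|h\|,$$

where $c$ does not depend on $\delta$. For large $\delta$, therefore, $\bar x$ is the unique global minimizer of $\tilde J$ on the feasible set.

Shifting the control by $u_0:=\delta\bar u/(\alpha+\delta)$ puts this problem into the form (P). The new problem has a linear $j$, and $\alpha,g$ are replaced by $\alpha+\delta$ and $g-u_0$. Apply Algorithm 3.1 to it, with $w^k=1$ and global minimizers in Step 1. Then $\tilde J(x^k)\le\tilde J(\bar x)$, so Theorem 4.3 gives $x^k\to\bar x$ and

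$$p^k\rightharpoonup(\alpha+\delta)(\bar u-u_0)=\alpha\bar u.$$

Theorem 4.4 gives C-stationarity, which is also known from [21].

If $0\le\bar\varphi\in L^\infty$, Lemma 5.1 gives $0\le p^k\le c$. Hence $\bar u$ is bounded, and so is $g-u_0$. By Theorem 5.5(a) and Proposition 5.4 with $N=0$, the functions $p^k$ are bounded in $W^{1,4}_{\rm loc}$ and their squares are bounded in $H^2_{\rm loc}$. These bounds pass to the limit. □

We now turn to the existence of KKT points.

**Proposition 5.7** (Nonexistence of multipliers)**.** *Let $g\in L^\infty(\Omega)$, and let $\bar x$ be a KKT point with $\varphi(\bar y)\in L^\infty(\Omega)$ and $\varphi(\bar y)>0$ a.e. Then either $\bar y\equiv0$ or $\bar y>0$ throughout $\Omega$.*

*Proof.* We may take the multiplier $\lambda$ positive. Lemma 5.1 and (3.2) give $0\le p\le\lambda\bar y$ and $p\in L^\infty$. By Lemma 2.3(b), $\bar y\in C^1(\Omega)$.

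Suppose that neither alternative holds. Then there is an open ball $D\subseteq\{\bar y>0\}$ whose boundary contains a point $\omega_0\in\Omega$ with $\bar y(\omega_0)=0$. In $D$, both $\nu$ and $\bar\xi$ vanish, so $-\Delta p=\varphi(\bar y)>0$. The maximum principle and Hopf's lemma give

$$\lambda\bar y\ge p\ge c\operatorname{dist}(\cdot,\partial D)\quad\text{in } D.$$

This contradicts $\nabla\bar y(\omega_0)=0$. □

For bounded data with $\varphi(\bar y)>0$, a solution with partial contact thus lies outside the local theory of [8]. If it is a limit point of the iterates under Assumption 4.1, Theorem 4.3 shows that $\lambda^k\to\infty$ along the corresponding subsequence, and hence that $\rho_k\to\infty$.

## 6 Extended Growth and Sharp Rates

We remain in the obstacle setting. Lemma 2.2 suggests that a residual $G(x)$ can lower the objective by an amount of order $G(x)^{1/2}$. In the two situations considered here, the exponent improves to $2/3$.

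**Theorem 6.1.** *Let $j$ be antitone, let $U_{\rm ad}=L^2(\Omega)$, and let $\bar x$ be a global solution of (P). Then*

$$J(x)\ge J(\bar x)-cG(x)^{2/3}\qquad\text{for all }x\in C\text{ with }G(x)\le1 .$$

*Proof.* For $\lambda\ge1$, let $x_\lambda$ minimize $J+\lambda G$ on $C$. By Lemma 4.2, $E(x_\lambda)\le c$. Lemma 5.1 and Theorem 5.2 give

$$J(\bar x)\le J(x_\lambda+d)\le J(x_\lambda)+c\lambda^{-2}\le J(x)+\lambda G(x)+c\lambda^{-2}.$$

If $G(x)>0$, choose $\lambda=G(x)^{-1/3}$. If $G(x)=0$, the claim is trivial. □

This theorem allows arbitrary $g\in H^{-1}(\Omega)$. To admit general objectives and control constraints, we impose a condition on the free boundary. It describes the usual situation in which all free boundary points are regular and the contact force is nondegenerate; cf. [10].

**Definition 6.2.** Let $\bar x$ be feasible, with $g\in L^2(\Omega)$, $\varphi(\bar y)\in L^\infty(\Omega)$ and $\bar y\in C^1(\Omega)$. Put $\mathcal I:=\{\bar y>0\}$, $\mathcal A:=\Omega\setminus\mathcal I$ and $\Gamma:=\partial\mathcal I\cap\Omega$. We say that $\bar x$ has a *regular free boundary* if the following hold.

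(i) $\mathcal I$ is an open set of class $C^{1,\beta}$ for some $\beta\in(0,1)$, and $\Gamma$ is compact.

(ii) Near $\Gamma$, the restriction $\bar y|_{\mathcal I}$ is $C^2$ up to $\Gamma$, with $\Delta\bar y>0$ on $\Gamma$. Near $\partial\Omega$, we have $\bar y\ge c\operatorname{dist}(\cdot,\partial\Omega)$ in $\mathcal I$.

(iii) $\bar\xi=\sigma\mathbb 1_{\mathcal A}$ with $\sigma\ge c>0$, and $\sigma$ and $g$ are Lipschitz near $\Gamma$.

Let $\mathbf n$ be the unit normal of $\Gamma$ that points into $\mathcal I$. Since $\nabla\bar y=0$ on $\Gamma$, we have $D^2\bar y=(\Delta\bar y)\,\mathbf n\otimes\mathbf n$ there. Hence $\bar y\asymp\operatorname{dist}^2(\cdot,\Gamma)$ in $\mathcal I$ near $\Gamma$.

For $0\le b\in L^2(\Omega)$, define $F_b(u):=(b,S(u))$. This function is convex by Lemma 2.3(a). The next lemma is a counterpart of (5.2) for arbitrary points of $C$.

**Lemma 6.3.** *For all $x\in C$ and $s>0$,*

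$$(b,y)\le\tfrac12\big[F_b(u+sb)+F_b(u-sb)\big]+G(x)/s .$$

*Proof.* Let $y^\pm:=S(u\pm sb)$, with contact forces $\xi^\pm$. Since $0\le y^-\le y^+$, we have $\langle\xi^+,y^-\rangle=0$. Put

$$\hat y:=\tfrac12(y^++y^-),\qquad\hat\xi:=\tfrac12(\xi^++\xi^-),\qquad t:=\langle\hat\xi,\hat y\rangle=\tfrac14\langle\xi^-,y^+\rangle\ge0.$$

We have $2sb=A(y^+-y^-)+\xi^--\xi^+$ and $A(y-\hat y)=\xi-\hat\xi$. Therefore

$$2s(b,y-\hat y)=\langle\xi-\hat\xi,y^+-y^-\rangle+\langle\xi^--\xi^+,y-\hat y\rangle\le2\langle\xi,\hat y\rangle+2\langle\hat\xi,y\rangle-4t .$$

The inequality $\langle\xi-\hat\xi,y-\hat y\rangle\ge0$ gives $\langle\xi,\hat y\rangle+\langle\hat\xi,y\rangle\le G(x)+t$. Hence $s(b,y-\hat y)\le G(x)$. □

**Lemma 6.4.** *Let $\bar x$ have a regular free boundary, and let $0\le b\in L^\infty(\Omega)$. Let $q\in H_0^1(\mathcal I)$ solve $-\Delta q=b$ in $\mathcal I$, and extend it by zero. Then there is $M>0$ such that*

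$$0\le R_b(h):=F_b(\bar u+h)-F_b(\bar u)-(q,h)\le M\|h\|^2\qquad\text{for all }h\in L^2(\Omega).$$

*Proof.* Let $y=S(\bar u+h)$ and $v:=y-\bar y$. Then $-\Delta v=h+\xi-\bar\xi\in L^2(\Omega)$, so $v\in H^2_{\rm loc}$. Testing with $v$ gives

$$\|v\|_V^2+\langle\xi,\bar y\rangle+\langle\bar\xi,y\rangle\le c\|h\|^2.\tag{6.1}$$

By [13, Thm. 8.34], $q\in C^1(\overline{\mathcal I})$. Green's formula yields

$$R_b(h)=\int_{\mathcal A}by+\int_\Gamma(\partial_{\mathbf n}q)\,y+\int q\xi\ \ge0.\tag{6.2}$$

Choose a smooth vector field close to $\mathbf n$ on $\Gamma$ and multiply it by a cutoff function. By the formula for $D^2\bar y$ on $\Gamma$, this gives a field $Z$, supported in a small neighborhood of $\Gamma$, such that

$$Z\cdot\mathbf n\ge\tfrac12\text{ on }\Gamma,\qquad Z\cdot\nabla\bar y\ge0\text{ in }\Omega,\qquad Z\cdot\nabla\bar y\ge c\operatorname{dist}(\cdot,\Gamma)\text{ in }\mathcal I\text{ near }\Gamma .$$

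In view of Definition 6.2(ii), we have $q\le c(Z\cdot\nabla\bar y+\bar y)$ in $\Omega$.

Rellich's identity gives $\big|\int\Delta v\,Z\cdot\nabla v\big|\le c\|v\|_V^2$. Also, $\xi\nabla y=0$ and $\bar\xi\nabla\bar y=0$ almost everywhere. Hence

$$\int\xi\,Z\cdot\nabla\bar y+\int\bar\xi\,Z\cdot\nabla y=\int(\Delta v+h)\,Z\cdot\nabla v\le c\|h\|^2 .$$

Furthermore,

$$\int\bar\xi\,Z\cdot\nabla y=\int_\Gamma\sigma y\,Z\cdot\mathbf n-\int_{\mathcal A}y\operatorname{div}(\sigma Z),$$

and the last integral is at most $c\langle\bar\xi,y\rangle$ in absolute value. With (6.1), we get

$$\int\xi\,Z\cdot\nabla\bar y+\int_\Gamma y\le c\|h\|^2.$$

This and (6.1) bound all three terms in (6.2). □

**Theorem 6.5** (Extended quadratic growth)**.** *Let $\bar x$ have a regular free boundary. Suppose that, for some $\kappa,r>0$,*

$$J(S(u),u)\ge J(\bar x)+\kappa\|u-\bar u\|^2\qquad\text{for all }u\in U_{\rm ad}\text{ with }\|u-\bar u\|\le r .$$

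*Then every $x\in C$ with $\|u-\bar u\|\le r$ and $G(x)\le1$ satisfies*

$$J(x)\ge J(\bar x)+\tfrac\kappa2\|u-\bar u\|^2-cG(x)^{2/3}.$$

*Proof.* We may assume $G(x)>0$. Put $b:=\varphi(\bar y)_+$, $h:=u-\bar u$ and $\tilde y:=S(u)$. For $e\ne0$ and $T:=1+\|h\|/\|e\|$, convexity and Lemma 6.4 give

$$R_b(h+e)-R_b(h)\le T^{-1}R_b(h+Te)\le4M\|e\|(\|h\|+\|e\|).$$

Use this with $e=\pm sb$ and $s=G(x)^{1/3}$. Lemma 6.3 then yields

$$(b,y-\tilde y)\le c\big(G(x)^{1/3}\|h\|+G(x)^{2/3}\big).$$

Since $j$ is convex and $y\ge\tilde y$, Lemma 2.2 implies

$$j(\tilde y)-j(y)\le(\varphi(\tilde y),y-\tilde y)\le(b,y-\tilde y)+c\|h\|G(x)^{1/2}.$$

The growth assumption and Young's inequality complete the proof. □

The exponent $2/3$ cannot be improved.

**Proposition 6.6.** *Let $U_{\rm ad}=L^2(\Omega)$, and let $\bar x$ be a local minimizer with a regular free boundary. Then $\bar u\in C^1(\overline{\mathcal I})$. If $\partial_{\mathbf n}\bar u>0$ at some $\omega_0\in\Gamma$, then for small $s>0$ there are points $x^s\in C$ with*

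$$\|u^s-\bar u\|=o(s),\qquad J(x^s)\le J(\bar x)-c_1s^2,\qquad G(x^s)\le c_2s^3,$$

*where $c_1,c_2>0$.*

*Proof.* Write $\bar\varphi=\varphi(\bar y)$. By Corollary 5.6, $p=\alpha\bar u\in V$ vanishes on $\mathcal A$ and solves $-\Delta p=\bar\varphi$ in $\mathcal I$. Hence $p\in C^1(\overline{\mathcal I})$. For $x\in C$, Green's formula gives

$$J'(\bar x)(x-\bar x)=-\int_\Gamma(\partial_{\mathbf n}p)\,y-\int_{\mathcal A}\bar\varphi y-\langle\xi,p\rangle.\tag{6.3}$$

Let $\chi\ge0$ be a smooth cutoff function that equals one near $\omega_0$. Choose its support so small that $p\ge0$ on it and $\partial_{\mathbf n}p\ge c$ on its intersection with $\Gamma$. For small $|s|$, put

$$\Phi_s:=\mathrm{id}+s\chi\,\mathbf n(\omega_0),\qquad y_s:=\bar y\circ\Phi_s,\qquad\xi_s:=\bar\xi\circ\Phi_s,\qquad u_s:=-\Delta y_s+g-\xi_s .$$

The pair $(y_s,u_s)$ is feasible. Since $\bar y\in H^2_{\rm loc}$, we have $\Delta y_s=(\Delta\bar y)\circ\Phi_s+sQ_s$, where $Q_s\to Q_0$ in $L^2$ as $s\to0$. Thus

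$$u_s=g+(\bar u-g)\circ\Phi_s-sQ_s .$$

The function $\bar u-g$ is $H^1$ near $\omega_0$. Hence $s\mapsto(y_s,u_s)$ is differentiable at $s=0$ in $L^2\times L^2$. The midpoint $x^s\in C$ of $(y_s,u_s)$ and $(y_{-s},u_{-s})$ therefore satisfies $x^s-\bar x=o(s)$ in $L^2\times L^2$. It follows that

$$J(x^s)-J(\bar x)=J'(\bar x)(x^s-\bar x)+o(s^2).$$

We estimate the terms in (6.3). On $\Gamma$ near $\omega_0$, we have $y^s\ge cs^2$. On $\mathcal A$, the function $y^s$ is $O(s^2)$ and is supported within distance $O(s)$ of $\Gamma$. Finally, $\langle\xi^s,p\rangle\ge0$. Hence $J(x^s)\le J(\bar x)-c_1s^2$ for small $s$.

The residual is

$$G(x^s)=\tfrac14\int(\xi_sy_{-s}+\xi_{-s}y_s).$$

Its integrand is also $O(s^2)$ and supported within distance $O(s)$ of $\Gamma$. This gives $G(x^s)\le c_2s^3$. □

**Theorem 6.7** (Sharp rates)**.** *Let $\bar x$ satisfy the assumptions of Theorem 6.1, with $r:=\infty$, or those of Theorem 6.5. Let $x^{k+1}$ minimize $\mathcal L_{\rho_k}(\cdot,w^k)$ on $\{x\in C:\|u-\bar u\|\le r\}$. Then, for large $k$,*

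$$G(x^{k+1})\le c\rho_k^{-3/4},\qquad\lambda^{k+1}\le c\rho_k^{1/4},\qquad0\le J(\bar x)-J(x^{k+1})\le c\rho_k^{-1/2}.$$

*In the case of Theorem 6.5, we also have $x^k\to\bar x$ and $\|x^{k+1}-\bar x\|_X\le c\rho_k^{-1/4}$.*

*If, in either case, the assumptions of Proposition 6.6 hold as well, then $\rho_k\to\infty$ and*

$$G(x^{k+1})\asymp\rho_k^{-3/4},\qquad\lambda^{k+1}\asymp\rho_k^{1/4},\qquad J(\bar x)-J(x^{k+1})\asymp\rho_k^{-1/2}.$$

*Proof.* Apply Theorem 4.3 with $U_{\rm ad}$ intersected with the ball of radius $r$ around $\bar u$. This gives $G(x^k)\to0$. Put $\kappa:=0$ in the first case. Since $\mathcal L_{\rho_k}(x^{k+1},w^k)\le J(\bar x)$, the growth estimates give

$$\tfrac{\rho_k}2G(x^{k+1})^2\le J(\bar x)-J(x^{k+1})\le cG(x^{k+1})^{2/3}-\tfrac\kappa2\|u^{k+1}-\bar u\|^2\tag{6.4}$$

for large $k$. Together with Lemma 2.2, this proves the upper bounds and the convergence.

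Under the assumptions of Proposition 6.6, we have for all small $s$

$$J(x^{k+1})\le\mathcal L_{\rho_k}(x^s,w^k)\le J(\bar x)-c_1s^2+c_2w_{\max}s^3+\tfrac12c_2^2\rho_ks^6 .$$

If $\{\rho_k\}$ were bounded, a fixed small $s$ would contradict (6.4) and $G(x^k)\to0$. Hence $\rho_k\to\infty$.

Now take $s=\delta\rho_k^{-1/4}$ with a small fixed $\delta>0$. For large $k$, this gives $J(\bar x)-J(x^{k+1})\ge c\rho_k^{-1/2}$. The lower bound for the residual follows from (6.4), and that for the multiplier from Step 2. □

## 7 Applications and Examples

In all three examples, $U_{\rm ad}=L^2(\Omega)$.

### 7.1 First-Order Points Are Not Enough

Let $e>0$ be the first Dirichlet eigenfunction, with $-\Delta e=\mu e$ and $\|e\|=1$. Take $\alpha=1$, $g=e$ and the antitone objective $j(y)=-2\mu(e,y)$. For every $\lambda>0$, the point $x_\lambda=(e/\lambda,e)$ satisfies (3.2) with

$$p=e,\qquad\xi=\mu e/\lambda,\qquad\eta=-\mu e,\qquad z=0,\qquad\nu=0 .$$

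Its residual is $G(x_\lambda)=\mu/\lambda^2$, so equality holds in the second estimate of (3.4).

Choose $x^{k+1}=x_\lambda$, where $\lambda>0$ solves $\lambda=w^k+\rho_k\mu/\lambda^2$. Then Assumption 4.1 holds, $\rho_k\to\infty$, and $G(x^{k+1})\asymp\rho_k^{-2/3}$. The limit $(0,e)$ is C-stationary, but it violates (2.4). Thus the exponents in Theorem 4.3 are sharp, and both parts of Theorem 5.5 need the second-order condition.

### 7.2 Quadratic Growth without a Multiplier

Let $\Omega\subseteq\mathbb R^n$ be the ball of radius two around the origin. Put

$$\bar y=(1-|\omega|^2)_+^2,\qquad\bar\xi=8\cdot\mathbb 1_{\{|\omega|\ge1\}},\qquad\bar u=\frac{(1-|\omega|^2)_+}{2n\alpha},\qquad g=\Delta\bar y+\bar u+\bar\xi .$$

Take the tracking functional with $y_d=\bar y+1$. Then $g$ is Lipschitz, $\varphi(\bar y)=1$, and $\bar x$ has a regular free boundary.

For $b=1$, the function $q$ in Lemma 6.4 equals $\alpha\bar u$. The state $S(\bar u+h)$ does not depend on $\alpha$, so neither does the constant $M$. By convexity of $j$,

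$$J(S(\bar u+h),\bar u+h)-J(\bar x)\ge\tfrac\alpha2\|h\|^2-R_b(h)\ge(\tfrac\alpha2-M)\|h\|^2 .$$

For $\alpha>2M$, therefore, $\bar x$ is the unique global solution and satisfies quadratic growth. By Proposition 5.7, it has no KKT multiplier. Since $\partial_{\mathbf n}\bar u>0$ on $\Gamma$, the two-sided rates of Theorem 6.7 hold.

### 7.3 Nondecreasing Objectives

Suppose that $j$ is nondecreasing on $K$. By Lemma 2.3(a), $J(y,u)\ge J(S(u),u)$ for all $x\in C$. Every global solution therefore minimizes $J$ on $C$, and $\lambda=0$ is a KKT multiplier. This is the known convex case; cf. [11, 20]. It includes the choice $y_d=\psi$ made in the experiment of [8, §8.3], when $\psi\in H_0^1(\Omega)$. The blow-up of multipliers described above appears when the objective draws the state away from the obstacle.

## 8 Final Remarks

The safeguarded ALM has feasible, C-stationary limit points for obstacle control problems even when no KKT multiplier exists. The reflection principle explains why second-order points behave better. Stability along a single explicit direction improves the residual by one power of the multiplier. For bounded data, this gain gives compactness of the adjoint states and additional regularity of optimal controls.

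Some questions are not settled here. We do not know whether Theorem 5.5 remains true without the sign condition in Assumption 5.3(ii). The results of Section 5 exclude control constraints, since the reflected control need not be admissible. We also make no claim that the rate $\rho^{-1/4}$ for the iterates in Theorem 6.7 is optimal. Sharpness is proved for the residual, the multiplier and the objective value.
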